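# PROJECTION ITERATIVE SCHEMES FOR SMOOTH GENERAL VARIATIONAL INEQUALITIES: THE SHARP EXPONENT 11/12

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider a solvable monotone general variational inequality in $\mathbb{R}^n$ with $C^\infty$ data, a nonsingular inner mapping and a polyhedral constraint set. No error bound is assumed. Under the usual Lipschitz step-size condition, the residue of the last extragradient iterate is $O(k^{-\theta})$ for every $\theta<11/12$, with a constant depending on the problem and the starting point. The exponent known before was $1/2$. The same estimate holds for the best iterate of the line-search scheme of Noor, Wang and Xiu when its limit is an interior point. Smooth monotone equations in $\mathbb{R}^3$ show that $11/12$ cannot be increased for either method.

*Key words and phrases:* General variational inequalities, Projection method, Extragradient method, Last iterate, Convergence rate.

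*Mathematics Subject Classification.* 90C33, 47H05, 65K15.

## 1. INTRODUCTION

Given a closed convex set $K\subset\mathbb{R}^n$ and mappings $T,g:\mathbb{R}^n\to\mathbb{R}^n$, the general variational inequality (GVI) of Noor [11] asks for a vector $u^*$ with $g(u^*)\in K$ and

$$\langle T(u^*),g(u)-g(u^*)\rangle\ge 0\quad\text{whenever } g(u)\in K. \tag{1.1}$$

The choice $g=I$ gives the classical variational inequality, $K=\mathbb{R}^n_+$ gives a complementarity problem, and $K=\mathbb{R}^n$ with $g$ onto gives the equation $T(u)=0$.

Noor, Wang and Xiu [12] introduced a projection scheme with a line search for (1.1). They proved its convergence under monotonicity and examined its speed by experiment. We ask how fast such schemes must reduce the projection residue on one fixed problem.

Without further conditions, the exponent found in the literature is $1/2$. The bound $O(k^{-1/2})$ goes back to Brézis and Lions [2] for the proximal point method. For the last iterate of Korpelevich's extragradient method [9], it was proved in [6, 7] without constraints and by Cai, Oikonomou and Zheng [3] with constraints. Better rates follow from a Lipschitz or Hölder error bound [14, 1], but a smooth problem need not have one. The rate $O(1/k)$ is attained by different, anchored iterations [15].

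Matching lower bounds are known, even for linear mappings. However, those of [6, 8] choose a new problem for each number of iterations, and that of Davis and Yin [4] is infinite dimensional. They leave open what happens on a fixed smooth problem in $\mathbb{R}^n$.

In this paper we determine the exponent for such problems. Let (1.1) be solvable, $K$ polyhedral, $T$ $g$-monotone on $\mathbb{R}^n$, $g$ nonsingular, and $T,g$ of class $C^\infty$. We prove the following (Theorem 4.3 and Example 5.1).

- **(a)** Under the usual Lipschitz step-size condition, the residue of the $k$-th extragradient iterate is $O(k^{-\theta})$ for every $\theta<11/12$.
- **(b)** For the scheme of [12], the least residue among the first $k$ iterates obeys the same bound if the limit $g(u^*)$ is interior to $K$. For an arbitrary limit it is $O(k^{-\theta})$ for every $\theta<11/34$. The descent inequality of [12] gives the exponents $1/2$ and $1/4$ in these two cases.
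- **(c)** The number $11/12$ is best possible for both methods, already for $K=\mathbb{R}^3$ and $g=I$.

A residue can decay more slowly than $1/k$ only if the iterates rotate for a long time with little damping. Our main tool, Lemma 3.1, limits how much a smooth monotone mapping can rotate, beyond its linearization at a solution, while damping little.

## 2. PRELIMINARIES

We denote by $P_K$ the projection onto $K$ and by $N_K$ the normal cone. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$.

**Assumptions.**

(i) $K$ is polyhedral (possibly $\mathbb{R}^n$), and (1.1) has a solution.

(ii) $T$ is $g$-monotone: $\langle T(u)-T(v),g(u)-g(v)\rangle\ge0$ for all $u,v\in\mathbb{R}^n$.

(iii) $g$ is nonsingular: $\|g(u)-g(v)\|\ge\mu\|u-v\|$ for some $\mu>0$ and all $u,v\in\mathbb{R}^n$.

(iv) $T$ and $g$ are of class $C^\infty$.

By (iii) and (iv), $g$ is an injective local diffeomorphism with closed range, hence a diffeomorphism of $\mathbb{R}^n$. Thus $F:=T\circ g^{-1}$ is smooth and monotone. In the variable $x=g(u)$, problem (1.1) reads $0\in A(x)$, where $A:=F+N_K$ is maximal monotone. By Minty's theorem [10], $(I+\lambda A)^{-1}$ is everywhere defined and firmly nonexpansive for $\lambda>0$. Put

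$$J:=(I+A)^{-1},\qquad R_\rho(x):=x-P_K(x-\rho F(x)).$$

For $x=g(u)$, the vector $R_\rho(x)$ is the residue used in [12].

**Lemma 2.1.** [5]. *For $x\in\mathbb{R}^n$ and $z\in K$, we have $\langle x-P_K(x),P_K(x)-z\rangle\ge0$. For $x\in K$ and $\rho>0$,*

$$\min\{1,\rho\}\|R_1(x)\|\le\|R_\rho(x)\|\le\max\{1,\rho\}\|R_1(x)\|.$$

For a pair $z=(y,a)\in\mathbb{R}^n\times\mathbb{R}^n$, put $Q(z):=\langle y,a\rangle$. A mapping is monotone exactly when $Q(z-z')\ge0$ for all $z,z'$ in its graph.

**Lemma 2.2.** *Let $\bar z=(y,a)=\sum\lambda_iz_i$, where $\lambda_i>0$ and $\sum\lambda_i=1$. For every pair $z$,*

$$\sum_i\lambda_iQ(z_i-z)=\sum_{i<j}\lambda_i\lambda_jQ(z_i-z_j)+Q(\bar z-z). \tag{2.1}$$

*If $G$ is monotone on a convex set, $z_i=(y_i,G(y_i))$, and $Q(z_i-z_j)\le\beta$ for all $i,j$, then*

$$\langle G(y_i)-G(y),y_i-y\rangle\le\frac{\beta}{\lambda_i},\qquad |\langle G(y)-a,y_i-y\rangle|\le\frac{2\beta}{\lambda_i}. \tag{2.2}$$

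*Proof.* Identity (2.1) holds for every quadratic form, by expansion. For $z=(y,G(y))$ its last term vanishes and the terms on the left are nonnegative. This gives the first bound. The choice $z=z_i$ gives $|Q(\bar z-z_i)|\le\beta$, and the second bound follows by subtraction. □

We also need a standard inequality of Landau–Kolmogorov type.

**Lemma 2.3.** *Let $I\subset I'$ be intervals with $|I|=h$ and $|I'|\le4h$, and let $|\varphi^{(m)}|\le C_0$ on $I'$. Then*

$$h^k\sup_{I'}|\varphi^{(k)}|\lesssim\sup_I|\varphi|+h^m\qquad(0\le k<m),$$

*with a constant depending only on $m$ and $C_0$.*

*Proof.* Subtract a Taylor polynomial of degree $m-1$, rescale $I$ to $[0,1]$, and use the equivalence of norms on polynomials of that degree. □

## 3. AN INEQUALITY FOR SMOOTH MONOTONE MAPPINGS

The rotation carried by three pairs $z_i=(y_i,a_i)$ is measured by

$$\Gamma(z_1,z_2,z_3):=\langle a_2-a_1,y_3-y_1\rangle-\langle a_3-a_1,y_2-y_1\rangle.$$

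When $a_i=G(y_i)$, we write $\Gamma_G$ for this number.

**Lemma 3.1.** *Let $G$ be $C^\infty$ and monotone near $0$, with $G(0)=0$, and let $0<\nu\le1/24$. There are $d_0,C>0$ with the following property. If $0<\delta,\ell\le d_0$ and $y_1,y_2,y_3$ satisfy*

$$\|y_i\|\le d_0,\quad\|y_i-y_j\|\le\ell,\quad\langle G(y_i),y_i\rangle\le\delta,\quad\langle G(y_i)-G(y_j),y_i-y_j\rangle\le\delta\ell^2,$$

*then*

$$|\Gamma_G-\Gamma_{DG(0)}|\le C\,\delta^{11/12-5\nu}\,\ell .$$

*Proof.* Put

$$s=\delta^\nu,\qquad \ell_1=s\ell,\qquad R=(\delta^{1/12}\ell_1)^{1/2},\qquad \Lambda=\delta/R^2=\delta^{11/12}/\ell_1 .$$

Then $\ell_1,R\le s$ and $\Lambda\ge\delta$. Fix $m$ with $\nu(m-1)\ge1$, so that $s^{m-1}\le\delta$. Lemma 2.3 is always used with this $m$. All constants below depend only on $G$ and $\nu$.

*Step 1: averaging.* Let $c$ be the centroid of the $y_i$, and let $\xi_1,\xi_2,\xi_3\in\mathbb{C}=\mathbb{R}^2$ be equally spaced on the circle $|\xi|=4\ell$. The real linear map $U$ defined by $U\xi_i=y_i-c$ has norm at most $1$. For $|r|\le s$ and $0\le t\le2$, let $p(r,t)$, $q(r,t)$ and $f(r,t)$ be the means, over unit vectors $e\in\mathbb{C}$, of the inner products of $G(tc+rUe)$ with $Ue$, $U(\mathrm{i}e)$ and $c$, respectively.

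The functions $p,q$ are odd in $r$, and $f$ is even in $r$. Write $q=r\omega$. If $d_0$ is small, the derivatives of $p,f,\omega$ up to order $m$ are uniformly bounded.

Apply monotonicity at $tc+rUe$ and $t'c+r'U(\exp(\mathrm{i}\phi)e)$, and average over $e$. With primes marking values at $(r',t')$, we obtain

$$rp+r'p'+(f-f')(t-t')\ge(r'p+rp')\cos\phi+rr'(\omega-\omega')\sin\phi .$$

The choice $\phi=0$ shows that the planar mapping $H=(p,f)$ is monotone. It satisfies $H(0,0)=0$. The choices $\phi=\pm\pi/2$ give, for $r,r'\ge0$,

$$rr'|\omega-\omega'|\le rp+r'p'+(f-f')(t-t'). \tag{3.1}$$

*Step 2: the given triangle.* Let $b+M\xi$ be the affine map taking the values $U^\top G(y_i)$ at $\xi_i$. Since $0\le\langle M(\xi_i-\xi_j),\xi_i-\xi_j\rangle\le\delta\ell^2$, the symmetric part of $M$ is $O(\delta)$. Its skew part is multiplication by $\mathrm{i}\omega_1$ for a real number $\omega_1$. Likewise, the skew part of $U^\top DG(0)U$ is multiplication by $\mathrm{i}\omega(0,0)$. Therefore

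$$|\Gamma_G-\Gamma_{DG(0)}|\lesssim\ell^2|\omega_1-\omega(0,0)|. \tag{3.2}$$

A point with $|\xi|\le\ell$ has barycentric coordinates at least $1/6$ with respect to the $\xi_i$. So (2.2) gives $U^\top G(c+U\xi)=b+M\xi+O(\delta\ell)$ there. Averaging yields

$$|p(r,1)|\lesssim\delta\ell\quad(0\le r\le\ell_1),\qquad|\omega(\ell_1,1)-\omega_1|\lesssim\delta/s. \tag{3.3}$$

*Step 3: passing to the radius $R$.* Let $p_i$ be the Taylor coefficient of $r^{2i+1}$ in $p(r,1)$, for $2i+1<m$. By (3.3) and Lemma 2.3,

$$|p_i|\lesssim\min\{1,\ s^{-1}\delta\ell_1^{-2i}\}.$$

We claim that, for every integer $i\ge0$,

$$\min\{R^{2i},\ \delta(R/\ell_1)^{2i}\}\le\Lambda . \tag{3.4}$$

Write $\ell_1=\delta^\tau$ with $\tau>0$. The first entry is at most $\Lambda$ if $(i+1)(\tau+\frac1{12})\ge1$. The second is at most $\Lambda$ if $(i-1)\tau\le\frac{i+1}{12}$. If the latter condition fails, then $i\ge2$ and

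$$(i+1)\Big(\tau+\frac1{12}\Big)>\frac{i(i+1)}{6(i-1)}=1+\frac{(i-2)(i-3)}{6(i-1)}\ge1 .$$

This proves (3.4). As $p$ is odd and $R^{m-1}\le\Lambda$, Taylor's formula gives

$$0\le p(R,1)/R\lesssim\Lambda/s,\quad\text{that is,}\quad Rp(R,1)\lesssim\delta/s. \tag{3.5}$$

*Step 4: the axial component.* For $0\le t<1$, average the inequalities $\langle G(y_i)-G(tc),y_i-tc\rangle\ge0$ over $i$. This gives

$$0\le(1-t)f(0,t)\le\frac{1-t}3\sum_i\langle G(y_i),y_i\rangle+\frac t3\sum_i\langle G(y_i),y_i-c\rangle\le\delta .$$

Hence $|f(0,t)|\le\delta/s$ on $[1-2s,1-s]$, and Lemma 2.3 gives $f(0,1+s)\lesssim\delta/s$. Monotonicity of $H$ at $(R,1)$ and $(0,1+s)$ now yields

$$f(R,1)\le f(0,1+s)+Rp(R,1)/s\lesssim\delta/s^2 .$$

Together with (3.5), this shows that Lemma 2.2 applies to $H$ at the points $(R,1)$, $(-R,1)$, $(0,0)$, with $\beta\lesssim\delta/s^2$.

*Step 5: comparison of the rotations.* For $t\in[s,2s]$, the point $(tR/2,t)$ is the combination of these three points with weights $3t/4$, $t/4$, $1-t$. Apply (3.1) to $(R,1)$ and $(tR/2,t)$. Its right side is the mean of

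$$\langle H(X)-H(tR/2,t),\,X-(tR/2,t)\rangle$$

over $X=(\pm R,1)$, which is $O(\delta/s^3)$ by (2.2). Thus $|\omega(tR/2,t)-\omega(R,1)|\lesssim\Lambda/s^4$ on $[s,2s]$. Lemma 2.3 extends this to $t=0$:

$$|\omega(0,0)-\omega(R,1)|\lesssim\Lambda/s^4. \tag{3.6}$$

Next let $0<r\le s$. Since $p(\cdot,1)$ is nondecreasing, (3.1) gives $|\omega(r',1)-\omega(r,1)|\le4p(r,1)/r$ for $r'\in[r/2,r]$. By Lemma 2.3,

$$|\omega(0,1)-\omega(r,1)|\lesssim p(r,1)/r+\delta .$$

Use this for $r=R$ and $r=\ell_1$, and combine it with (3.3), (3.5) and (3.6). We get

$$|\omega_1-\omega(0,0)|\lesssim\Lambda/s^4=\delta^{11/12-5\nu}/\ell .$$

Inequality (3.2) completes the proof. □

The next lemma introduces the constraints and removes the linear term.

**Lemma 3.2.** *Let Assumptions (i) – (iv) hold and let $0\in A(0)$. Given $0<\theta<11/12$ and $\kappa>0$, there is $d\in(0,1)$ with the following property. Suppose $0<\delta\le d$ and $\delta^\theta\le\varepsilon\le\ell\le d$. If three points $z_i=(y_i,a_i)$ of the graph of $A$ satisfy*

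$$\|y_i\|\le d,\quad\|a_i\|\le\varepsilon,\quad\|y_i-y_j\|\le\ell,$$

$$Q(z_i)\le\delta,\qquad Q(z_i-z_j)+\|a_i-a_j\|^2\le\delta\ell^2, \tag{3.7}$$

*then $|\langle a_2-a_1,y_3-y_1\rangle|\le\kappa\varepsilon\ell$.*

*Proof.* The symbol $o(\cdot)$ refers to $d\to0$, uniformly in the data. Note that $\delta=o(\varepsilon)$. Since

$$2\langle a_2-a_1,y_3-y_1\rangle=\Gamma(z_1,z_2,z_3)+Q(z_2-z_1)+Q(z_3-z_1)-Q(z_3-z_2),$$

it suffices to prove $\Gamma(z_1,z_2,z_3)=o(\varepsilon\ell)$.

*Step 1: reduction to one face.* Let $W=\{w\in\mathbb{R}^3:\sum w_i=1,\ w_i\ge1/4\}$. For $w\in W$ put $\bar z(w)=(1-\ell^2)\sum w_iz_i$. This is a convex combination of the $z_i$ and of $z_0=(0,0)$, the last having weight $\ell^2$. Let $\lambda=\ell/\varepsilon$. By Minty's theorem there is $e=e(w)$ such that

$$z(w):=\bar z(w)+(\lambda e,-e)$$

lies in the graph of $A$.

Apply (2.1) with $z=z(w)$. The terms on the left are nonnegative, and the right side is at most $2\delta\ell^2-\lambda\|e\|^2$. Hence

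$$\lambda\|e\|^2\le2\delta\ell^2,\qquad Q(z(w))\le2\delta,\qquad Q(z_i-z(w))\lesssim\delta\ell^2\quad(i=1,2,3).$$

In particular, $\|e\|=o(\varepsilon)$, $\|e\|\lesssim\sqrt\delta\,\ell$ and $\lambda\|e\|=o(\ell)$.

Let $\mathcal B$ be the symmetric bilinear form of $Q$. Identity (2.1) with $z=z_i$ gives $Q(z_i-\bar z(w))=O(\delta\ell^2)$ for $i=1,2,3$. Expanding $Q(z_i-z(w))$ and taking differences, we find

$$\mathcal B\big(z_i-z_j,(\lambda e,-e)\big)=O(\delta\ell^2)\qquad(1\le i,j\le3).$$

By polarization, $\mathcal B$ is also $O(\delta\ell^2)$ on any two of these differences $z_i-z_j$. It follows that $Q(z(w)-z(w'))\lesssim\delta\ell^2$ for all $w,w'\in W$.

Assign to $w$ the face of $K$ whose relative interior contains the first component of $z(w)$. There are finitely many faces, so one of them is assigned to a set of outer area bounded below. That set contains three points spanning a triangle of area bounded below. Denote the corresponding points $z(w)$ by $z_i'=(y_i',a_i')$. They satisfy the hypotheses on the $z_i$, up to constant factors. As $\Gamma$ is an alternating bilinear form in the edges of a triangle,

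$$|\Gamma(z_1,z_2,z_3)|\lesssim|\Gamma(z_1',z_2',z_3')|+o(\varepsilon\ell). \tag{3.8}$$

For small $d$, the common face contains $0$. Let $V$ be its linear span and let $\Phi=P_VF|_V$. Normal vectors at relative interior points of the face are orthogonal to $V$, so $P_Va_i'=\Phi(y_i')$. We may replace $a_i'$ by $\Phi(y_i')$ without changing $Q$ or $\Gamma$. Moreover, $\Phi(0)=o(1)$. Since there are finitely many faces, $\Phi(0)=0$ when $d$ is small.

*Step 2: removal of the linear part.* The matrix $B=D\Phi(0)$ is monotone, so $\ker B=\ker B^\top$. Thus $V$ is an orthogonal sum $V_0\oplus V_1$, with $B=0\oplus B_1$ and $B_1$ invertible. Let $P_0,P_1$ be the corresponding projections. By the inverse function theorem, the formula

$$G\big(P_0x+P_1\Phi(x)\big)=P_0\Phi(x)+P_1x$$

defines a smooth mapping $G$ near $0$, with $G(0)=0$ and $DG(0)=0\oplus B_1^{-1}$. This is Spingarn's partial inverse [13]. Exchanging the $V_1$-components of a pair preserves $Q$, so $G$ is monotone.

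Apply Lemma 3.1 to $G$ at the points $P_0y_i'+P_1a_i'$, with constant multiples of $\delta$ and $\ell$, and with $5\nu<11/12-\theta$. Only finitely many mappings $G$ occur. We obtain

$$|\Gamma_G|\lesssim\delta^{11/12-5\nu}\ell+\max_{i,j}\|a_i'-a_j'\|^2=o(\varepsilon\ell),$$

because $\|a_i'-a_j'\|\lesssim\min\{\varepsilon,\sqrt\delta\,\ell\}$.

Finally, $B(y_i'-y_j')=a_i'-a_j'+o(\ell)=o(\ell)$, so $P_1(y_i'-y_j')=o(\ell)$. The $V_1$-components therefore contribute $o(\varepsilon\ell)$ to $\Gamma(z_1',z_2',z_3')$. The exchange only reverses the sign of this contribution. Hence $\Gamma(z_1',z_2',z_3')=o(\varepsilon\ell)$, and (3.8) concludes the proof. □

## 4. ALGORITHMS AND CONVERGENCE

We first use Lemma 3.2 to bound the steps of all proximal point orbits that start near a solution. We then compare each tail of a projection scheme with such an orbit. The resolvent enters only in the proof.

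The two methods are written in the variable $x^k=g(u^k)$. As in [12], evaluating $F(x)$ means solving $g(u)=x$ and computing $T(u)$.

**Algorithm 4.1** (extragradient method [9]).

*Initial step:* Suppose that $F$ is $L$-Lipschitz on $K$. Choose $x^0\in K$ and $0<\rho<1/L$.

*Iterative step:* Set $v^k=P_K(x^k-\rho F(x^k))$ and $x^{k+1}=P_K(x^k-\rho F(v^k))$.

**Algorithm 4.2** ([12, Algorithm 3.1]).

*Initial step:* Choose $x^0\in K$, $\rho>0$ and $\sigma,\gamma\in(0,1)$.

*Iterative step:* Put $R^k=R_\rho(x^k)$, and stop if $R^k=0$. Otherwise let $\eta_k$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $v^k=x^k-\eta_kR^k$ satisfies

$$\rho\langle F(x^k)-F(v^k),R^k\rangle\le\sigma\|R^k\|^2. \tag{4.1}$$

Set

$$d_k=-\big(\eta_kR^k+\eta_kF(x^k)+\rho F(v^k)\big),\qquad\alpha_k=\frac{(1-\sigma)\eta_k\|R^k\|^2}{\|d_k\|^2},$$

and $x^{k+1}=P_K(x^k+\alpha_kd_k)$.

Throughout this section, Assumptions (i) – (iv) hold and $\{x^k\}$ is an infinite sequence. We write $r_k=\|R_1(x^k)\|$.

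**Lemma 4.1.** *Let $0\in A(x^*)$ and $0<\theta<11/12$. There are a neighbourhood of $x^*$ and a constant $C$ such that*

$$\|J^{j-1}x-J^jx\|\le Cj^{-\theta}$$

*for all $x$ in that neighbourhood and all $j\ge1$.*

*Proof.* Translate so that $x^*=0$. Fix $\theta'\in(\theta,11/12)$, and put $\zeta=1/(8(n+1))$ and $\kappa=\zeta^2/(32n)$. Let $d$ be given by Lemma 3.2 for $\theta'$ and $\kappa$, and let $\|x\|\le d':=d/32$.

Put $y_j=J^jx$ and $a_j=y_{j-1}-y_j$. Then $z_j=(y_j,a_j)$ lies in the graph of $A$. Both $\|y_j\|$ and $\|a_j\|$ are nonincreasing and at most $d'$. Moreover,

$$\begin{aligned}\|y_{j-1}\|^2-\|y_j\|^2&=2Q(z_j)+\|a_j\|^2,\\ \|y_{j-1}-y_{l-1}\|^2-\|y_j-y_l\|^2&=2Q(z_j-z_l)+\|a_j-a_l\|^2.\end{aligned} \tag{4.2}$$

Let $C$ be large, and suppose that $t$ is the first index with $\|a_t\|>Ct^{-\theta}$. Then $t\ge C^{1/\theta}$. Put

$$t_0=\lceil t/2\rceil,\qquad\varepsilon=\|a_{t_0}\|,\qquad\delta=t^{-\theta/\theta'}.$$

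We have $\delta\le d$, $\varepsilon\ge\delta^{\theta'}$, and $\varepsilon/2\le\|a_j\|\le\varepsilon$ for $t_0\le j\le t$. Let $P$ be the least power of two with $P\varepsilon\ge8d'$. Then $P\varepsilon\le16d'$ and $P\le t$.

*Choice of an index $j$.* Let $p\le P$ and $1\le i\le2p$. Consider the triple $z_j,z_{j+i},z_{j+p}$ with $\ell=2p\varepsilon$, for $t_0\le j<t$. It meets all hypotheses of Lemma 3.2 except possibly (3.7). Summing (4.2) over $j$ shows that each of the six inequalities in (3.7) fails for at most $1/\delta$ values of $j$. So for uniformly random $j$, (3.7) fails with probability $O(1/(t\delta))$.

For $q\le2p$, Markov's inequality shows that the fraction of failing $i\in\{1,\dots,q\}$ exceeds $\kappa$ with probability $O(1/(t\delta))$. There are $O(\log^2t)$ pairs of powers of two $p,q\le P$, while $t\delta$ is a positive power of $t$. If $C$ is large enough, we can therefore fix one $j$ for which all these fractions are at most $\kappa$.

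*Mean steps.* Put

$$m_p=\frac{y_j-y_{j+p}}{p\varepsilon}=\frac1{p\varepsilon}\sum_{i=1}^pa_{j+i}.$$

If (3.7) holds for the index $i$, Lemma 3.2 gives $|\langle a_{j+i}-a_j,m_p\rangle|\le2\kappa\varepsilon$. For any other $i$, the left side is at most $2\varepsilon$. Averaging over $i\le q$ gives $|\langle m_q-a_j/\varepsilon,m_p\rangle|\le4\kappa$. Hence

$$|\langle m_q-m_{q'},m_p\rangle|\le8\kappa \tag{4.3}$$

for all powers of two $p,q,q'\le P$ with $q,q'\le2p$. In particular, $\|m_{2p}-m_p\|^2\le16\kappa\le\zeta^2$ when $2p\le P$.

We have $\|m_1\|\ge1/2$ and $\|m_P\|\le1/4$. Starting from $p_0=1$, let $p_{l+1}$ be the first power of two after $p_l$ with $\|m_{p_{l+1}}-m_{p_l}\|\ge\zeta$. Each such increment has norm at most $2\zeta$. Since $2\zeta(n+1)=1/4$, at least $n+1$ increments occur by the time $P$ is reached.

By (4.3), two distinct increments have inner product at most $16\kappa<\zeta^2/n$ in absolute value. The Gram matrix of the first $n+1$ increments is thus strictly diagonally dominant. They are linearly independent in $\mathbb{R}^n$, which is impossible. □

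Next we extend the usual descent inequality from solutions to arbitrary points of the graph of $A$.

**Lemma 4.2.** *For either algorithm, $x^k$ converges to a zero $x^*$ of $A$. There are constants $c,C>0$ and positive weights $h_k$, with $cr_k^2\le h_k\le C$, such that*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-h_k\big(cr_k^2+2\langle b,x^k-z\rangle-C\|b\|^2\big) \tag{4.4}$$

*whenever $b\in A(z)$. We have $\inf h_k>0$ for Algorithm 4.1, and also for Algorithm 4.2 if $x^*$ is interior to $K$.*

*Proof.* Write $R^k=R_\rho(x^k)$. We first show that both methods satisfy, for all $z\in K$,

$$\begin{aligned}\|x^{k+1}-z\|^2\le{}&\|x^k-z\|^2-c_k\|R^k\|^2\\&-2\beta_k\langle F(x^k),x^k-z\rangle-2\beta_k'\langle F(v^k),v^k-z\rangle.\end{aligned} \tag{4.5}$$

For Algorithm 4.1, two applications of Lemma 2.1 bound $\|x^{k+1}-z\|^2-\|x^k-z\|^2$ by

$$-\|R^k\|^2-\|x^{k+1}-v^k\|^2+2\rho\langle F(x^k)-F(v^k),x^{k+1}-v^k\rangle-2\rho\langle F(v^k),v^k-z\rangle .$$

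So (4.5) holds with $c_k=1-\rho^2L^2$, $\beta_k=0$ and $\beta_k'=\rho$.

For Algorithm 4.2 we follow the computation in [12], keeping the terms that are discarded there. Lemma 2.1 gives

$$\langle R^k,x^k-z\rangle\ge\|R^k\|^2-\rho\langle F(x^k),R^k\rangle+\rho\langle F(x^k),x^k-z\rangle. \tag{4.6}$$

With (4.1), this yields

$$\langle-d_k,x^k-z\rangle\ge(1-\sigma)\eta_k\|R^k\|^2+(1+\rho)\eta_k\langle F(x^k),x^k-z\rangle+\rho\langle F(v^k),v^k-z\rangle .$$

Expanding $\|x^k+\alpha_kd_k-z\|^2$ gives (4.5) with

$$c_k=(1-\sigma)\alpha_k\eta_k,\qquad\beta_k=(1+\rho)\alpha_k\eta_k,\qquad\beta_k'=\rho\alpha_k .$$

Taking a solution for $z$ in (4.5) shows that $\{x^k\}$ is bounded. Since $F$ is Lipschitz on bounded sets, $\inf\eta_k>0$ and $\{d_k\}$ is bounded. Hence $\alpha_k\gtrsim r_k^2$. By (4.6) with $z=x^k$ and by (4.1), both $\langle F(x^k),R^k\rangle$ and $\langle F(v^k),R^k\rangle$ are nonnegative. Thus $\|d_k\|\ge\eta_k\|R^k\|$ and $\alpha_k\lesssim1$.

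For both methods put $h_k=\beta_k+\beta_k'$. Then $c_k\gtrsim h_k$ and $r_k^2\lesssim h_k\lesssim1$. For $y\in K$ and $b\in A(z)$, monotonicity gives $\langle F(y),y-z\rangle\ge\langle b,y-z\rangle$. Insert this in (4.5) for $y=x^k$ and $y=v^k$. As $\|v^k-x^k\|\lesssim r_k$, Young's inequality gives (4.4).

With $b=0$ we get $\sum r_k^4<\infty$, so every cluster point is a solution. The distance to each solution is nonincreasing, so the sequence converges. If its limit is interior to $K$, then eventually $R^k=\rho F(x^k)$. In that case $\|d_k\|\lesssim\|R^k\|$ and $\inf\alpha_k>0$. □

**Theorem 4.3.** *Let Assumptions (i) – (iv) hold and let $1/2<\theta<11/12$.*

*(a) For Algorithm 4.1, $r_k\le\operatorname{dist}\big(0,F(x^k)+N_K(x^k)\big)=O(k^{-\theta})$.*

*(b) For Algorithm 4.2, $\min_{k\le N}r_k=O(N^{-\theta/(2\theta+1)})$. If $x^*$ is interior to $K$, then $\min_{k\le N}r_k=O(N^{-\theta})$.*

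*The constants may depend on $\theta$, the problem, the parameters and the starting point.*

*Proof.* Put $E_m=\sum_{k\ge m}h_kr_k^2$, which is finite by (4.4). The main task is to show that

$$E_m\lesssim r_m^{\,2-1/\theta}\quad\text{for large }m. \tag{4.7}$$

*Step 1: two local estimates.* Fix $k$ and take $z=P_K(x^k-F(x^k))$ and $b=F(z)-F(x^k)+x^k-z$. Then $b\in A(z)$, $\|x^k-z\|=r_k$ and $\|b\|\lesssim r_k$. Since $z=J(z+b)$, we have

$$\|x^k-Jx^k\|\lesssim r_k. \tag{4.8}$$

By (4.4), $\|x^{i+1}-z\|^2\le(1+h_i)\|x^i-z\|^2+O(h_ir_k^2)$. Iterating gives

$$\|x^l-x^k\|\lesssim r_k\quad\text{if } l\ge k\text{ and }\sum_{k\le i<l}h_i\le2+2\sup_ih_i. \tag{4.9}$$

*Step 2: comparison with a proximal orbit.* Fix $m$ and put $t_k=\sum_{m\le i<k}h_i$ for $k\ge m$. On $[t_k,t_{k+1})$ set $x(t)=x^k$ and $r(t)=r_k$. Let $\tilde x(t)$ and $D(t,z)$ be the piecewise linear interpolants of $x^k$ and $\|x^k-z\|^2$ at the nodes $t_k$.

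If $t_\infty=\lim t_k$ is finite, set $x(t)=\tilde x(t)=x^*$, $r(t)=0$ and $D(t,z)=\|x^*-z\|^2$ for $t\ge t_\infty$. For $b\in A(z)$ and each integer $j\ge0$, we then have

$$D(j+1,z)-D(j,z)\le C\|b\|^2-\int_j^{j+1}\big(cr(t)^2+2\langle b,x(t)-z\rangle\big)\,dt .$$

This follows from (4.4), and from $\langle b,x^*-z\rangle\le0$ beyond $t_\infty$.

Let $y_j=J^jx^m$ and $a_j=y_{j-1}-y_j\in A(y_j)$. Direct expansion gives

$$D(j,y_{j+1})-D(j,y_j)=2\langle a_{j+1},\tilde x(j)-y_{j+1}\rangle-\|a_{j+1}\|^2 .$$

Put $e_j=\int_j^{j+1}r(t)^2dt$ for $j\ge0$, and $e_{-1}=r_m^2$. Adding the last two displays, with $(z,b)=(y_{j+1},a_{j+1})$, gives

$$D(j+1,y_{j+1})-D(j,y_j)\le-ce_j+C\|a_{j+1}\|^2+2\|a_{j+1}\|\sup_{j\le t\le j+1}\|\tilde x(j)-x(t)\| .$$

By (4.9), the supremum is $O(r_m)$ for $j=0$. For $j\ge1$ it is $O(r(t'))$ for every $t'\in[j-1,j]$. In both cases it is $O(\sqrt{e_{j-1}})$. The last term is therefore at most $\frac c2e_{j-1}+O(\|a_{j+1}\|^2)$. Since $D\ge0$ and $D(0,y_0)=0$, summation over $j$ gives

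$$E_m\lesssim r_m^2+\sum_{j\ge1}\|a_j\|^2 .$$

For large $m$, Lemma 4.1 and (4.8) give $\|a_j\|\lesssim\min\{r_m,j^{-\theta}\}$. Splitting the sum at $j=r_m^{-1/\theta}$ proves (4.7).

*Step 3: the rates.* If $E_m-E_{m+1}\gtrsim E_m^{1+1/\beta}$ with $\beta>0$, then $E_m=O(m^{-\beta})$. Indeed, $E_m^{-1/\beta}$ increases by at least a fixed amount at each step, as long as it is finite.

Suppose $\inf h_k>0$. By (4.7), this observation applies with $\beta=2\theta-1$. Hence

$$\min_{m\le k<2m}r_k^2\lesssim E_m/m\lesssim m^{-2\theta}.$$

In general $h_k\gtrsim r_k^2$, and it applies with $\beta=(2\theta-1)/(2\theta+1)$. Then

$$\min_{m\le k<2m}r_k^4\lesssim E_m/m\lesssim m^{-4\theta/(2\theta+1)}.$$

This proves (b).

For (a), put $\tau_k=\operatorname{dist}(0,A(x^k))$. We use the following result of Cai, Oikonomou and Zheng [3, Lemma 1 and Theorem 2]: if $F$ is monotone and $L$-Lipschitz on a closed convex set and $0<\rho<1/L$, then along the extragradient iterates $\tau_k$ is nonincreasing and $r_k\le\tau_k$. Now

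$$\rho^{-1}(x^k-x^{k+1})+F(x^{k+1})-F(v^k)\in A(x^{k+1}),\qquad\|x^{k+1}-v^k\|\le\rho L\|R^k\|.$$

So $\tau_{k+1}\lesssim r_k$, and $\tau_{2m}\lesssim\min_{m\le k<2m}r_k\lesssim m^{-\theta}$. □

**Remark 4.4.** If $K$ is a polytope, part (a) also gives $\max_{z\in K}\langle F(x^k),x^k-z\rangle=O(k^{-\theta})$. Thus, in every fixed game on polytopes with a $C^\infty$ monotone operator on $\mathbb{R}^n$, the last extragradient iterate has gap $O(k^{-\theta})$ for all $\theta<11/12$.

## 5. EXAMPLES

In this section $g=I$ and $K$ is the whole space, so that $r_k=\|F(x^k)\|$. Fix either algorithm and its parameters, and put $\bar h=1+2\rho$. We take $F=\kappa\hat F$, where $\hat F$ is monotone, $\hat F(0)=0$, and $\hat F$ has Lipschitz constant at most $\hat L\ge1$. The factor $\kappa>0$ is chosen so that $\kappa\bar h\hat L\le1/10$ and, for Algorithm 4.2, $\kappa\rho\hat L\le\sigma$.

In Algorithm 4.2 we then have $\eta_k=1$ and $\rho r_k\le\|d_k\|\le(1+3\rho)r_k$. Both methods take the form

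$$v^k=x^k-\rho F(x^k),\qquad x^{k+1}=x^k-\beta_kF(x^k)-\beta_k'F(v^k), \tag{5.1}$$

where $\underline h\le\beta_k+\beta_k'\le\bar h$ and $\underline h>0$ depends only on the parameters.

**Example 5.1.** *For every positive sequence $\epsilon_N\to0$, there are a monotone, Lipschitz, $C^\infty$ mapping $F$ on $\mathbb{R}^3$ with $F(0)=0$ and a starting point such that*

$$\min_{k\le N}r_k\ge\epsilon_NN^{-11/12}\quad\text{for infinitely many }N.$$

*Construction.* Write $x=(y,z)\in\mathbb{C}\times\mathbb{R}$. On the unit ball let

$$F_0(y,z)=\big(|y|^4y,\ |y|^6z/36\big).$$

In a direction $(p,q)$, the quadratic form of $DF_0$ is at least

$$|y|^4|p|^2-\tfrac16|y|^5|p||q|+\tfrac1{36}|y|^6q^2\ge\tfrac1{72}|y|^6q^2 .$$

Put $s_j=8^{-j-1}$ for $j\ge0$. For $j\ge1$, choose a smooth function $\psi_j\ge0$ supported in $I_j=(2s_j,3s_j)$ with integral $1$, and let $\chi_j(z)=\int_{-\infty}^z\psi_j$. Choose a smooth nondecreasing $\varphi_j:\mathbb{R}\to[0,1]$ that vanishes exactly on $(-\infty,s_j]$ and has $\varphi_j'\ge1$ on $I_j$. Define

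$$F_j(y,z)=\Big(\omega_j\big(\mathrm{i}\chi_j(z)+\psi_j(z)^2\big)y,\ \ C_j\omega_j^{3/2}\varphi_j(z)\Big).$$

The quadratic form of $DF_j$ equals

$$\omega_j\psi_j^2|p|^2+\omega_j\psi_jq\,\langle(\mathrm{i}+2\psi_j')y,p\rangle+C_j\omega_j^{3/2}\varphi_j'q^2 .$$

It is nonnegative for $z\notin I_j$. For $z\in I_j$ it is at least $(C_j\omega_j^{3/2}-M_j\omega_j|y|^2)q^2$, where $M_j=\frac14+\max(\psi_j')^2$. By Young's inequality, we can fix $C_j\ge1$ so that

$$M_j\omega|y|^2\le C_j\omega^{3/2}+|y|^6/72\quad\text{for all }\omega>0\text{ and all }y.$$

The numbers $\omega_j\in(0,1)$ will be chosen successively. We require that $\|F_j\|_{C^j}\le2^{-j}$ on the unit ball, and that both $\omega_j$ and $C_j\omega_j^{3/2}$ at least halve with each increase of $j$. Then $F_*=\sum_{j\ge0}F_j$ is smooth on the unit ball. It is monotone there because the intervals $I_j$ are disjoint.

To extend it, take a smooth cutoff $\vartheta$, supported in the open unit ball and equal to $1$ for $\|x\|\le3/4$. Take a smooth nondecreasing function $\Psi$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Put

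$$\hat F(x)=\vartheta(x)F_*(x)+\Lambda_0\Psi(\|x\|^2)x .$$

The Jacobian of the last term is positive semidefinite, and is $\Lambda_0I$ for $\|x\|\ge3/4$. So $\hat F$ is monotone for a large constant $\Lambda_0$. It is Lipschitz and equals $F_*$ for $\|x\|\le1/2$. The constants $\Lambda_0$, $\hat L$ and $\kappa$ can be fixed independently of the $\omega_j$.

*The orbit.* Start at $x^0=(1/8,1/8)$, and write $x^k=(y_k,z_k)$ and $v^k=(\tilde y_k,\tilde z_k)$. By (4.5), $\|x^k\|$ is nonincreasing, so all these points lie in the ball of radius $1/2$. From (5.1) and the choice of $\kappa$,

$$|\tilde y_k|\le1.1|y_k|,\qquad|y_{k+1}|\ge\tfrac12|y_k|,\qquad0.9z_k\le\tilde z_k\le z_k,\qquad0<z_{k+1}\le z_k .$$

Fix $j\ge1$, and put $s=s_{j-1}$, $e=2C_j\omega_j^{3/2}$ and $N_j=\lfloor s/(4e)\rfloor$.

First, $z_k\le2s$ for all $k\ge k_j$, where $k_j$ is independent of $\omega_j,\omega_{j+1},\dots$. For $j=1$ take $k_1=0$. For $j>1$, as long as $z_k>2s$, each step lowers $z_k$ by at least $\kappa\underline hC_{j-1}\omega_{j-1}^{3/2}\varphi_{j-1}(1.8s)>0$.

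Second, $z_k\ge s/2$ for $k\le N_j$. To see this, put

$$\lambda_k=\kappa\big(\beta_k|y_k|^6+\beta_k'|\tilde y_k|^6\big)/36 .$$

Inequality (4.5) at the solution $0$ gives $\sum\lambda_k\le1/72$. In one step, $F_0$ lowers $z_k$ by at most $\lambda_kz_k$. The terms $F_i$ with $1\le i<j$ lower it by at most $\frac1{10}(z_k-s)_+$, and those with $i\ge j$ by at most $e$. Therefore

$$\min\{z_{k+1},s\}\ge\min\{z_k,s\}-\lambda_ks-e,$$

and the assertion follows by summation.

For $k_j\le k\le N_j$, both $z_k$ and $\tilde z_k$ thus lie in $[3s_j,2s_{j-1}]$. In that region the first component of $F$ is $\kappa(|y|^4+\mathrm{i}\Omega_j)y$, where $\Omega_j=\sum_{i\ge j}\omega_i\le2\omega_j$. Taking the real part of $y_{k+1}/y_k$ in (5.1) gives

$$|y_{k+1}|\ge|y_k|\max\big\{\tfrac12,\ 1-C(|y_k|^4+\omega_j^2)\big\}.$$

Hence $|y_{k+1}|^{-4}\le(1+C'\omega_j^2)|y_k|^{-4}+C'$. Since $N_j\omega_j^2\le1$, we obtain

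$$|y_k|^{-4}\lesssim16^{k_j}+N_j\qquad\text{for all }k\le N_j .$$

For these $k$ we have $\chi_j(z_k)=1$, so $r_k\ge\kappa\omega_j|y_k|$. Take $\omega_j$ so small that $N_j\ge16^{k_j}$. By the definition of $N_j$,

$$\min_{k\le N_j}r_k\ge b_jN_j^{-2/3}N_j^{-1/4}=b_jN_j^{-11/12},$$

where $b_j>0$ is independent of $\omega_j,\omega_{j+1},\dots$. Decreasing $\omega_j$ further ensures that $N_j\ge j$ and $\epsilon_{N_j}\le b_j$. □

The second example shows that the improvement over $1/2$ is lost if smoothness is dropped.

**Example 5.2.** *For every positive sequence $\epsilon_N\to0$, there are a monotone Lipschitz mapping $F$ on $\mathbb{R}^2$ with $F(0)=0$ and a starting point such that $\min_{k\le N}r_k\ge\epsilon_NN^{-1/2}$ for infinitely many $N$.*

*Proof.* Let $m(r)=3\min\{(r-1)_+,2\}$ and $\chi(r)=\min\{(r-2)_+,1\}$. On $\mathbb{C}$ define the Lipschitz mapping

$$S(y)=\big(m(|y|)/|y|+\mathrm{i}\chi(|y|)\big)y,\qquad S(0)=0 .$$

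In the polar frame, the symmetric part of $DS$ has diagonal entries $m'$ and $m/r$, and off-diagonal entry $r\chi'/2$. On $(2,3)$ we have $m'm/r\ge9/2>r^2/4$, so $S$ is monotone.

Let $\omega_0=1$ and $0<\omega_j\le\omega_{j-1}/100$. Put $\hat F(y)=\sum_{j\ge1}\omega_j^2S(y/\omega_j)$, and start at $y_0=1$. The sequence $|y_k|$ is nonincreasing and at most halves in one step. On the annulus $3\omega_j\le|y|\le\omega_{j-1}$,

$$\hat F(y)=\Big(\mathrm{i}\sum_{i\ge j}\omega_i+\frac6{|y|}\sum_{i\ge j}\omega_i^2\Big)y .$$

So (5.1) gives $|y_{k+1}|\ge|y_k|-C\omega_j^2$ while $\omega_{j-1}/8\le|y_k|\le\omega_{j-1}/2$. It follows that $|y_k|\ge\omega_{j-1}/8$ for $k\le N_j:=\lfloor\omega_{j-1}/(8C\omega_j^2)\rfloor$. For these $k$ and small $\omega_j$,

$$r_k\ge\kappa\omega_j\omega_{j-1}/8\gtrsim\omega_{j-1}^{3/2}N_j^{-1/2}.$$

It remains to choose each $\omega_j$ sufficiently small. □

By Theorem 4.3 and Example 5.1, when $n\ge3$, the number $11/12$ is the supremum of the exponents valid for Algorithm 4.1 on all problems satisfying Assumptions (i) – (iv). The same is true for the best iterate of Algorithm 4.2 on problems with an interior limit. We do not claim that the exponent $11/34$, which Theorem 4.3(b) approaches for boundary limits, is sharp. Nonpolyhedral sets $K$ are not covered.
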